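# A DIRECT PROOF OF THE TANG–YANG–GAO STRONG DUALITY THEOREM FOR MULTIOBJECTIVE PROGRAMMING WITH CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the strong duality theorem of Tang, Yang and Gao for a higher-order symmetric dual pair of multiobjective programs over cones. Their hypotheses are unchanged: a definite Hessian, linearly independent gradients, a condition on the auxiliary variable and three compatibility identities, together with cone-pseudoinvexity assumptions for dual efficiency. The Fritz John conditions are replaced by one family of curves obtained from the implicit function theorem. The accompanying weak and converse duality theorems are also proved.

*2020 Mathematics Subject Classification.* Primary: 90C29, 90C46; Secondary: 90C30.

*Key words and phrases.* Multiobjective programming, higher-order symmetric duality, strong duality, implicit function theorem.

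## 1. Introduction

A pair of programs is called symmetric when dualizing the second returns the first. Such pairs go back to Dorn [6], and their first-order theory was developed by Dantzig et al. [4], Bazaraa and Goode [2], Mond and Weir [12] and Chandra and Kumar [3].

Higher-order duals, which carry an auxiliary vector variable, are due to Mangasarian [11]. Symmetric multiobjective versions were studied by Yang et al. [18], Kassem [8] and Padhan and Nahak [13]. The strong duality step has been revisited repeatedly. Agarwal et al. [1] and Yang et al. [19] repaired earlier results, and Debnath et al. [5] removed a hypothesis from the theorem of [17]. Tang, Yang and Gao [16] corrected the model of Kassem and obtained weak, strong and converse duality over general closed convex cones.

The central result of [16] is its strong duality theorem. The proof there starts from the Fritz John conditions of Suneja et al. [15], which give eight relations among four multipliers $\alpha,\beta,\mu,\delta$. It then shows successively that $\delta=0$, $\alpha\neq0$, $\bar p=0$, $\beta=\mu\bar y$, $\alpha=\mu\bar\lambda$ and $\mu>0$. We know of no other proof of this theorem, and the proofs of related results known to us follow the same pattern.

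Here we prove the theorem under the same hypotheses with no multipliers and no cited optimality conditions. The three nonlinear primal constraints all involve a single vector $w$. Because the Hessian is invertible, the motion of $w$ can be prescribed freely by adjusting the auxiliary variable $p$. Stretching $w$ gives $\bar p=0$. Moving $x$, $y$ and $w$ together then gives one inequality that contains all the dual constraints.

Solving a gradient constraint by means of an invertible Hessian is a classical device in converse duality for the Wolfe dual; see Hanson [7] and Mangasarian [9], [10, Chapter 8]. It amounts to a local Legendre transformation. Testing optimality along feasible curves is also standard. Our contribution is the choice of curves for the present problem. The weak duality argument is that of [16], written in matrix form and included for completeness.

Section 2 fixes notation and definitions. Section 3 contains the dual pair, the three duality theorems and an example. Section 4 concludes the paper.

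## 2. Preliminaries

For a closed convex cone $C$, let $C^+=\{z: z^Tx\ge0 \text{ for all } x\in C\}$. Throughout, $K\subseteq\mathbb R^k$, $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ are closed convex cones with nonempty interiors, and $e=(e_1,\dots,e_k)^T\in\operatorname{int}K$ is fixed. The functions
$$f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k,\qquad h:\mathbb R^n\times\mathbb R^m\times\mathbb R^m\to\mathbb R,\qquad g:\mathbb R^n\times\mathbb R^m\times\mathbb R^n\to\mathbb R$$
are twice continuously differentiable.

We assume $\operatorname{int}K^+\ne\emptyset$, since otherwise the programs below have no feasible points. Then $K\neq\mathbb R^k$, so $0\notin\operatorname{int}K$. Moreover,
$$\lambda^Ta>0\qquad\text{for }\lambda\in\operatorname{int}K^+,\ a\in K\setminus\{0\},\tag{1}$$
because $\lambda-\varepsilon a\in K^+$ for small $\varepsilon>0$.

**Definition 2.1.** A feasible point $\bar\xi$ of a problem $K\text{-}\min\varphi$ is *efficient* if no feasible $\xi$ satisfies $\varphi(\xi)-\varphi(\bar\xi)\in-K\setminus\{0\}$. Efficiency for $K\text{-}\max\varphi$ means efficiency for $K\text{-}\min(-\varphi)$.

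Only two outside facts are needed.

* *Bipolar theorem* [14, Theorem 14.1]. Every closed convex cone satisfies $C^{++}=C$.
* *Implicit function theorem.* Let $\Phi:\mathbb R\times\mathbb R^m\to\mathbb R^m$ be $C^1$, with $\Phi(0,\bar p)=0$ and $\partial_p\Phi(0,\bar p)$ nonsingular. Then there is a $C^1$ curve $p_t$, defined near $t=0$, with $p_0=\bar p$ and $\Phi(t,p_t)=0$.

The following notions from [16] are used only for weak duality and for the efficiency assertions that rest on it.

**Definition 2.2.** Let $\varphi:\mathbb R^l\to\mathbb R^k$ and $\theta:\mathbb R^l\times\mathbb R^l\to\mathbb R$ be differentiable, and let $\eta:\mathbb R^l\times\mathbb R^l\to\mathbb R^l$. Given $y,v,p\in\mathbb R^l$, let $M$ be the matrix with columns $\nabla\varphi_i(y)+e_i\nabla_p\theta(y,p)$, $i=1,\dots,k$, and put
$$\Delta=\varphi(v)-\varphi(y)-[\theta(y,p)-p^T\nabla_p\theta(y,p)]e.$$
The function $\varphi$ is *higher-order strongly $K$-pseudoinvex* at $y$ with respect to $\theta$ and $\eta$ if, for all $v$ and $p$,
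$$-M^T\eta(v,y)\notin\operatorname{int}K\ \Longrightarrow\ \Delta\in K.$$
It is *higher-order strictly $K$-pseudoinvex* if the same premise implies $\Delta\notin-K\setminus\{0\}$.

## 3. Higher-order symmetric duality

Let $A(x,y,p)$ and $B(u,v,r)$ be the $m\times k$ and $n\times k$ matrices whose $i$-th columns are
$$\nabla_yf_i(x,y)+e_i\nabla_ph(x,y,p)\qquad\text{and}\qquad\nabla_uf_i(u,v)+e_i\nabla_rg(u,v,r),$$
respectively. Writing $A$ and $B$ for short, we consider the pair

$$\begin{aligned}
\text{(MP)}\quad &K\text{-}\min\ \ F(x,y,p)=f(x,y)+[h(x,y,p)-p^T\nabla_ph(x,y,p)]e\\
&\text{s.t.}\quad -A\lambda\in C_2^+,\quad y^TA\lambda\ge0,\quad p^TA\lambda\ge0,\\
&\phantom{\text{s.t.}}\quad x\in C_1,\quad y,p\in\mathbb R^m,\quad\lambda\in\operatorname{int}K^+,\\[6pt]
\text{(MD)}\quad &K\text{-}\max\ \ G(u,v,r)=f(u,v)+[g(u,v,r)-r^T\nabla_rg(u,v,r)]e\\
&\text{s.t.}\quad B\lambda\in C_1^+,\quad u^TB\lambda\le0,\quad r^TB\lambda\le0,\\
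&\phantom{\text{s.t.}}\quad v\in C_2,\quad u,r\in\mathbb R^n,\quad\lambda\in\operatorname{int}K^+.
\end{aligned}$$

**Remark 1.** These are the problems (MP′) and (MD′) of [16]. Multiplying $\lambda$ by a positive number changes neither feasibility nor objective values, so adding the constraint $\lambda^Te=1$ gives an equivalent pair.

We begin with weak duality. The two feasible points may have different weight vectors, which matters for efficiency in (MD), where $\lambda$ is a variable.

**Theorem 3.1** (Weak duality). *Let $(x,y,\lambda,p)$ be feasible for (MP) and $(u,v,\lambda',r)$ feasible for (MD). Suppose that, for some maps $\eta_1$ and $\eta_2$,*

*(i) $f(\cdot,v)$ is higher-order strongly $K$-pseudoinvex at $u$ with respect to $g(\cdot,v,\cdot)$ and $\eta_1$;*

*(ii) $-f(x,\cdot)$ is higher-order strictly $K$-pseudoinvex at $y$ with respect to $-h(x,\cdot,\cdot)$ and $\eta_2$;*

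*(iii) $\eta_1(x,u)+u\in C_1$;*

*(iv) $\eta_2(v,y)+y\in C_2$.*

*Then $G(u,v,r)-F(x,y,p)\notin K\setminus\{0\}$.*

*Proof.* We omit the arguments of $\eta_1,\eta_2,F,G$. Feasibility, (iii) and (iv) give
$$\eta_1^TB\lambda'\ge-u^TB\lambda'\ge0,\qquad\eta_2^TA\lambda\le-y^TA\lambda\le0.$$
By (1), neither $-B^T\eta_1$ nor $A^T\eta_2$ lies in $\operatorname{int}K$. Hence (i) and (ii) give
$$f(x,v)-G\in K,\qquad f(x,v)-F\notin K\setminus\{0\}.$$
If $G-F\in K\setminus\{0\}$, then $f(x,v)-F=(f(x,v)-G)+(G-F)$ lies in $K$, and it is nonzero by (1). This is a contradiction. $\square$

We now come to the main result, Theorem 3.2 of [16].

**Theorem 3.2** (Strong duality). *Let $(\bar x,\bar y,\bar\lambda,\bar p)$ be efficient for (MP), and put $\bar A=A(\bar x,\bar y,\bar p)$. Suppose that*

*(i) $H=\nabla_{pp}h(\bar x,\bar y,\bar p)$ is positive or negative definite;*

*(ii) the columns of $\bar A$ are linearly independent;*

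*(iii) $\bar p^T\bar A\bar\lambda=0$ implies $\bar p=0$;*

*(iv) $h=g$, $\ \nabla_xh=\nabla_rg$ and $\nabla_yh=\nabla_ph$ at $(\bar x,\bar y,0)$.*

*Then $\bar p=0$, the point $(\bar x,\bar y,\bar\lambda,0)$ is feasible for (MD), and the two objective values are equal. If the conditions of Theorem 3.1 also hold, with $(x,y)=(\bar x,\bar y)$, for every feasible point of (MD), then $(\bar x,\bar y,\bar\lambda,0)$ is efficient for (MD).*

*Proof.* By Remark 1 we may assume $\bar\lambda^Te=1$. Put
$$w=\bar A\bar\lambda,\qquad\bar B=B(\bar x,\bar y,0),\qquad b=\bar B\bar\lambda.$$
By (ii), $w\ne0$, so $w^TH^{-1}w\ne0$ by (i).

*The curves.* Given $x\in C_1$, $c\in C_2^+$, $z\in\mathbb R^m$ and $s\in\mathbb R$, set
$$x_t=\bar x+t(x-\bar x),\qquad y_t=\bar y+tz,\qquad w_t=(1+st)w-tc.$$
Since $H$ is nonsingular, the implicit function theorem gives a $C^1$ curve $p_t$ with $p_0=\bar p$ and
$$A(x_t,y_t,p_t)\bar\lambda=\sum_{i=1}^k\bar\lambda_i\nabla_yf_i(x_t,y_t)+\nabla_ph(x_t,y_t,p_t)=w_t.\tag{2}$$
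Let a dot denote the derivative along the curve at $t=0$. In differentiating $F(x_t,y_t,p_t)$ the two terms $\dot p^T\nabla_ph$ cancel, leaving
$$\dot F_i=(\nabla_xf_i+e_i\nabla_xh)^T(x-\bar x)+(\nabla_yf_i+e_i\nabla_yh)^Tz-e_i\,\bar p^T\tfrac{d}{dt}\nabla_ph\big|_{t=0}.\tag{3}$$
For small $t>0$ we have $x_t\in C_1$ and $-w_t\in C_2^+$. It is therefore **impossible** that
$$\dot F\in-\operatorname{int}K\quad\text{and}\quad y_t^Tw_t\ge0,\ \ p_t^Tw_t\ge0\ \text{ for all small }t>0.\tag{4}$$
Indeed, for small $t>0$ the point $(x_t,y_t,\bar\lambda,p_t)$ would be feasible, with $F(x_t,y_t,p_t)-F(\bar x,\bar y,\bar p)\in-\operatorname{int}K$, contrary to efficiency.

*Step 1: $\bar p=0$.* Take $x=\bar x$, $z=c=0$ and $s=1$. Then $y_t^Tw_t=(1+t)\bar y^Tw\ge0$, and (2) and (3) give $\dot F=-(\bar p^Tw)e$. If $\bar p^Tw>0$, then $p_t^Tw_t>0$ for small $t$ by continuity, and (4) holds. Since $\bar p^Tw\ge0$ by feasibility, we get $\bar p^Tw=0$. Hence $\bar p=0$ by (iii).

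*Step 2: we claim that*
$$(x-\bar x)^Tb+c^T\bar y\ge0\qquad\text{for all }x\in C_1,\ c\in C_2^+.\tag{5}$$
Suppose that the left side equals $-2\varepsilon<0$ for some $x$ and $c$. By Step 1 and (iv), formula (3) reads $\dot F=\bar B^T(x-\bar x)+\bar A^Tz$. By (ii), $\bar A^T$ is surjective, so we can choose $z$, independently of $s$, such that
$$\dot F=\bar B^T(x-\bar x)+\bar A^Tz=-\varepsilon e.$$
Multiplying by $\bar\lambda^T$ gives $(x-\bar x)^Tb+z^Tw=-\varepsilon$, and so $z^Tw-c^T\bar y=\varepsilon$.

Differentiating (2) gives $H\dot p=sw+q$, where $q$ does not depend on $s$. Since $w^TH^{-1}w\ne0$, we can choose $s$ so that $w^T\dot p=1$. Then
$$y_t^Tw_t=(1+st)\,\bar y^Tw+\varepsilon t+o(t),\qquad p_t^Tw_t=t+o(t).$$
As $\bar y^Tw\ge0$, both are positive for small $t>0$. Thus (4) holds, and this contradiction proves (5).

*Step 3: conclusion.* Taking $x=\bar x$ in (5) gives $\bar y\in C_2^{++}=C_2$. Taking $c=0$ and $x\in\bar x+C_1$ gives $b\in C_1^+$. Taking $c=0$ and $x=0$ gives $\bar x^Tb\le0$. The constraint $r^TB\lambda\le0$ is trivial at $r=0$, so $(\bar x,\bar y,\bar\lambda,0)$ is feasible for (MD).

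Since $h=g$ at $(\bar x,\bar y,0)$, we have $F(\bar x,\bar y,0)=G(\bar x,\bar y,0)$. Under the additional assumption, Theorem 3.1 therefore gives $G(u,v,r)-G(\bar x,\bar y,0)\notin K\setminus\{0\}$ for every feasible point of (MD). This is efficiency. $\square$

**Remark 2.** The proof uses less than is assumed. Hypothesis (i) can be replaced by the conditions that $H$ is nonsingular and $w^TH^{-1}w\ne0$. Since $\bar\lambda$ is never varied, efficiency in (MP) can be replaced by local weak efficiency with $\bar\lambda$ fixed. This means that no nearby feasible point $(x,y,\bar\lambda,p)$ satisfies $F(x,y,p)-F(\bar x,\bar y,\bar p)\in-\operatorname{int}K$.

**Remark 3.** In the copy of [16] available to us, the definition of strong pseudoinvexity and hypotheses (iii) and (iv) of Theorem 3.2 are corrupted. We have stated them in the form in which the proofs there use them. In particular, the identity $\nabla_yh=\nabla_ph$ is what leads from equation (22) to equation (36) of [16], although the function $h$ in Example 3.1 of that paper does not satisfy it.

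The following example shows that this identity cannot be omitted.

**Example 3.1.** Let $k=n=m=1$, $K=C_1=C_2=\mathbb R_+$, $e=1$ and
$$f(x,y)=(y+1)^2,\qquad h(x,y,p)=-p-\tfrac12p^2,\qquad g=0.$$
Then $F=(y+1)^2+\frac12p^2$ and $A=2y+1-p$. The point $(\bar x,\bar y,\bar\lambda,\bar p)=(0,-1,1,0)$ is feasible and has $F=0$, so it is efficient. Here $H=\bar A=-1$, and hypotheses (i)–(iii) and the first two identities in (iv) hold. However, $\nabla_yh=0$ while $\nabla_ph=-1$. The conclusion fails, because $\bar y\notin C_2$.

Finally, converse duality follows by exchanging the two programs.

**Theorem 3.3** (Converse duality). *Let $(\bar u,\bar v,\bar\lambda,\bar r)$ be efficient for (MD). Suppose that*

*(i) $\nabla_{rr}g(\bar u,\bar v,\bar r)$ is positive or negative definite;*

*(ii) the columns of $B(\bar u,\bar v,\bar r)$ are linearly independent;*

*(iii) $\bar r^TB(\bar u,\bar v,\bar r)\bar\lambda=0$ implies $\bar r=0$;*

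*(iv) $g=h$, $\ \nabla_vg=\nabla_ph$ and $\nabla_ug=\nabla_rg$ at $(\bar u,\bar v,0)$.*

*Then $\bar r=0$, the point $(\bar u,\bar v,\bar\lambda,0)$ is feasible for (MP), and the two objective values are equal. If the conditions of Theorem 3.1 also hold, with $(u,v)=(\bar u,\bar v)$, for every feasible point of (MP), then $(\bar u,\bar v,\bar\lambda,0)$ is efficient for (MP).*

*Proof.* Interchange $C_1$ and $C_2$, and replace $f,h,g$ by
$$\tilde f(y,x)=-f(x,y),\qquad\tilde h(v,u,r)=-g(u,v,r),\qquad\tilde g(y,x,p)=-h(x,y,p).$$
This replaces $(A,B,F,G)$ by $(-B,-A,-G,-F)$. The new primal is thus (MD), the new dual is (MP), and (i)–(iv) become the hypotheses of Theorem 3.2. That theorem gives $\bar r=0$, feasibility and equality of the values. Efficiency then follows from Theorem 3.1 applied to the original pair. $\square$

## 4. Conclusion

We have proved the strong duality theorem of [16], under its original hypotheses, by two applications of one family of curves. Each hypothesis has a visible role. The definite Hessian lets us prescribe the constraint vector and keep the constraint $p^TA\lambda\ge0$ satisfied. Linear independence lets us steer the objective in the direction $-e$. Hypothesis (iii) turns $\bar p^Tw=0$ into $\bar p=0$, and hypothesis (iv) matches the value and derivative of the primal objective with the data of the two programs. Dual feasibility then reduces to the single inequality (5).

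## REFERENCES

[1] R. P. Agarwal, I. Ahmad and S. K. Gupta, A note on higher-order nondifferentiable symmetric duality in multiobjective programming, *Applied Mathematics Letters*, **24** (2011), 1308–1311.

[2] M. S. Bazaraa and J. J. Goode, On symmetric duality in nonlinear programming, *Operations Research*, **21** (1973), 1–9.

[3] S. Chandra and V. Kumar, A note on pseudo-invexity and symmetric duality, *European Journal of Operational Research*, **105** (1998), 626–629.

[4] G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific Journal of Mathematics*, **15** (1965), 809–812.

[5] I. P. Debnath, S. K. Gupta and I. Ahmad, A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs, *Opsearch*, **53** (2016), 151–156.

[6] W. S. Dorn, A symmetric dual theorem for quadratic programs, *Journal of the Operations Research Society of Japan*, **2** (1960), 93–97.

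[7] M. A. Hanson, A duality theorem in non-linear programming with non-linear constraints, *Australian Journal of Statistics*, **3** (1961), 64–72.

[8] M. A. E. H. Kassem, Higher-order symmetric duality in vector optimization problem involving generalized cone-invex functions, *Applied Mathematics and Computation*, **209** (2009), 405–409.

[9] O. L. Mangasarian, Duality in nonlinear programming, *Quarterly of Applied Mathematics*, **20** (1962), 300–302.

[10] O. L. Mangasarian, *Nonlinear Programming*, McGraw-Hill, New York, 1969.

[11] O. L. Mangasarian, Second- and higher-order duality in nonlinear programming, *Journal of Mathematical Analysis and Applications*, **51** (1975), 607–620.

[12] B. Mond and T. Weir, Generalized concavity and duality, in *Generalized Concavity in Optimization and Economics* (eds. S. Schaible and W. T. Ziemba), Academic Press, (1981), 263–279.

[13] S. K. Padhan and C. Nahak, Higher-order symmetric duality in multiobjective programming problems under higher-order invexity, *Applied Mathematics and Computation*, **218** (2011), 1705–1712.

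[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[15] S. K. Suneja, S. Aggarwal and S. Davar, Multiobjective symmetric duality involving cones, *European Journal of Operational Research*, **141** (2002), 471–479.

[16] L. Tang, X. Yang and Y. Gao, Higher-order symmetric duality for multiobjective programming with cone constraints, *Journal of Industrial and Management Optimization*, **16** (2020), 1873–1884.

[17] X. M. Yang, J. Yang and H. W. J. Lee, Strong duality theorem for multiobjective higher order nondifferentiable symmetric dual programs, *Journal of Industrial and Management Optimization*, **9** (2013), 525–530.

[18] X. M. Yang, X. Q. Yang and K. L. Teo, Higher-order symmetric duality in multiobjective programming with invexity, *Journal of Industrial and Management Optimization*, **4** (2008), 385–391.

[19] X. M. Yang, J. Yang and T. L. Yip, On nondifferentiable higher-order symmetric duality in multiobjective programming involving cones, *Journal of the Operations Research Society of China*, **1** (2013), 453–465.
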